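\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[unicode,hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}_{\mathrm{on}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\reg}{\operatorname{Reg}}
\newcommand{\hist}{\mathcal H}
\newcommand{\F}{\mathcal F}

\title{\bfseries Minimax Online Matching in Growing Trees\\with an Unknown Attachment Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
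We determine, up to logarithmic factors, the minimax regret of irrevocable online matching in a preferential attachment tree whose attachment function is unknown. A parent of degree $d$ is chosen with probability proportional to $f_d$, where $f_d$ is nondecreasing and $f_d/(d+\delta)$ is nonincreasing for a fixed $\delta>-1$. Against an online oracle that knows $f$, the minimax regret at a known horizon $n$ is $\widetilde\Theta(n^{\max\{\rho,-\delta/(2+\delta)\}})$. Here $\rho=(\log2-2w)/(\log2+w)\approx0.1402$ and $we^{1+w}=1$. The first exponent comes from nearly uniform trees, in which degrees not yet observed determine whether a leaf should be matched. The second comes from hubs, which alter the effective horizon. One optimistic policy attains the rate for every $\delta$. For $\delta\geq0$, it has polylogarithmic regret at each fixed nonconstant $f$. The proofs rest on a threshold policy that is optimal to within $O(\log^2n)$ edges when $f$ is known, even though the total attachment weight is random.
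\end{abstract}

\section{Introduction}

When a tree grows by preferential attachment, an online matching policy can gain by declining an edge whose endpoints are likely to be offered other partners. That likelihood depends on the attachment function, which has to be inferred from the tree being matched. \citet{gw2026} posed this learning problem. They found the optimal policy for known affine kernels, and obtained regret $O(\sqrt n\log^2n)$ when the only unknown is the weight in a mixture of uniform and linear attachment.

Without a parametric form, two new difficulties appear. The total attachment weight is random, so the value of a free vertex depends on the entire degree sequence. Also, vertices will later reach degrees that nobody has yet observed, and the data say nothing about how they will then behave. We ask how much a policy must lose if it knows only the rough shape of the attachment function.

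For $\delta>-1$, let
\[
 \F_\delta=\bigl\{(f_d)_{d\geq1}:\ f_1=1,\ f_d\text{ nondecreasing},\ f_d/(d+\delta)\text{ nonincreasing}\bigr\}.
\]
The classes grow as $\delta$ decreases. The class $\F_0$ contains uniform attachment, linear attachment, and all powers $d^\alpha$ between them. The steepest member of $\F_\delta$ is proportional to $d+\delta$ and has degree exponent $3+\delta$. Let $\OPT(f)$ be the largest expected matching size at time $n$ among online policies that know $f$. If policy $A$ produces the matching $M_n^A$, put
\[
 \reg_n(f,A)=\OPT(f)-\E_f|M_n^A|,\qquad
 \mathfrak R_n(\delta)=\inf_A\sup_{f\in\F_\delta}\reg_n(f,A).
\]

\subsection{Main results}
Logarithms are natural, and $\widetilde\Theta$ suppresses powers of $\log n$. Define
\begin{equation}\label{eq:constants}
 we^{1+w}=1,\qquad \kappa=\frac{\log2}{w}-2,\qquad
 \rho=\frac{\kappa}{\kappa+3}=\frac{\log2-2w}{\log2+w}.
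\end{equation}
Numerically, $w\approx0.2785$, $\kappa\approx0.4892$ and $\rho\approx0.1402$.
\begin{enumerate}
\item \emph{The minimax rate.} For every $\delta>-1$,
\begin{equation}\label{eq:main}
 \mathfrak R_n(\delta)=\widetilde\Theta\bigl(n^{\max\{\rho,\,-\delta/(2+\delta)\}}\bigr)
\end{equation}
(Theorems~\ref{thm:lower1}, \ref{thm:lower2} and~\ref{thm:upper}). The exponent equals $\rho$ for $\delta\geq-2\rho/(1+\rho)\approx-0.246$. Below this value it increases, and it tends to one as $\delta\downarrow-1$. Monotonicity of $f$ alone therefore permits no guarantee of order $n^{1-\varepsilon}$.
\item \emph{An adaptive policy.} The upper bound is attained by a policy that does not use $\delta$. For each fixed nonconstant $f\in\F_0$, the regret of this policy is polylogarithmic (Theorem~\ref{thm:upper}).
\item \emph{Known nonlinear attachment.} A single optimal stopping problem with an explicit reward supplies one threshold per degree. Comparing these thresholds with a scalar clock loses only $O(\log^2n)$ edges, uniformly over $\F_\delta$ (Theorem~\ref{thm:identity}).
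\end{enumerate}

\subsection{Structure of the argument}
Section~\ref{sec:model} defines vertex prices in continuous time. Section~\ref{sec:known} evaluates them at the conditional expected time remaining, and so expresses the regret of any policy as a sum of decision margins. Section~\ref{sec:spacing} shows that thresholds fall by at most $w$ per degree, up to a logarithmic correction. This fact produces $\rho$ both in the lower bounds of Section~\ref{sec:lower} and in the upper bound of Section~\ref{sec:learning}. Section~\ref{sec:estimation} supplies the statistical estimates.

\subsection{Related work}
The closest work is \citet{gw2026}. We take from it the model, the benchmark, the Bellman recurrence for vertex prices, the telescoping of decision gaps, and the use of leaf counts and geometric updates. Its authors also suggest exploiting the rarity of small margins, an idea familiar from plug-in classification \citep{at2007}. Their mixture kernels agree with affine members of $\F_0$ up to a factor $1+O(1/t)$. Our lower bounds use non-affine functions and do not concern that one-parameter family.

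\citet{afp2022} compute the asymptotic performance of Greedy in uniform and preferential attachment graphs. For adversarial arrivals and an offline benchmark, \citet{bosek2026} prove that $4/7$ is the optimal competitive ratio on forests and on growing trees. Neither work involves learning a growth law.

The branching-process embedding and its Malthusian martingale are classical \citep{nerman1981,rtv2007}. \citet{gao2017} use them to estimate a sublinear attachment function consistently. Fluctuations of such processes are studied by \citet{bbc2023} and \citet{ikm2024}. We need finite-sample bounds that are uniform over $\F_\delta$, and prove them directly. The pairing of an exponential martingale with a ballot estimate in Section~\ref{sec:spacing} comes from the theory of branching random walks; see \citet{ar2009}. Acting on upper confidence bounds is standard in bandit problems \citep{auer2002}. Here it serves to make estimation errors one-sided.

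\section{Model and prices}\label{sec:model}

The tree $T_2$ is the edge $\{1,2\}$, which is offered at time $2$. For $2\leq t<n$, given the graph history $\hist_t$, vertex $t+1$ chooses parent $v$ with probability $f_{d_t(v)}/Z_t$. Here $d_t(v)$ is the degree in $T_t$ and $Z_t=\sum_vf_{d_t(v)}$. We write $D_t$ for the degree of the chosen parent before insertion. The new edge can be accepted only on arrival and only if the parent is free, that is, unmatched. Policies know $n$, may randomise, and do not influence the tree.

Put $\omega=1/(1+\delta)$ and $\gamma=1/(2+\delta)$, so that $1+\omega=\omega/\gamma=1/(1-\gamma)$. Every $f\in\F_\delta$ satisfies
\begin{equation}\label{eq:basic}
 0\leq f_{d+1}-f_d\leq\frac{f_d}{d+\delta}\leq\omega,\qquad t\leq Z_t\leq(1+\omega)t.
\end{equation}
Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\delta$ and may change between occurrences. We take $n$ large in terms of $\delta$, and write $x\lesssim y$ for $x\leq C(\log n)^Cy$.

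In the \emph{continuous embedding}, each vertex of degree $d$ gives birth at rate $f_d$. The successive trees have the law above, and the holding time at $T_t$ is exponential with rate $Z_t$. The degree of one vertex follows the \emph{degree chain}, which jumps from $d$ to $d+1$ at rate $f_d$. By \eqref{eq:basic}, neither process explodes. Throughout, $\xi,\xi_1,\xi_2,\ldots$ are independent standard exponential variables.

\begin{definition}[Prices, thresholds and margins]
A \emph{profile} is a nondecreasing sequence $g$ in $[1,\infty]$, with $g_1=1$, that either belongs to $\F_\delta$ or is eventually infinite. Let $R(u)=(1+e^{-2u})/2$. The \emph{prices} $b_d:[0,\infty)\to[0,1]$ are given by $b_d\equiv1$ if $g_d=\infty$, and otherwise by
\begin{equation}\label{eq:ode}
 b_d'=g_d\bigl(\max\{b_{d+1},R\}-b_d\bigr),\qquad b_d(0)=0.
\end{equation}
The \emph{thresholds} and \emph{margins} are
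\[
 \tau_d=\inf\{u\geq0:b_{d+1}(u)\geq R(u)\}\in[0,\infty],\qquad
 \Delta_d=1-b_1-b_{d+1}.
\]
A superscript identifies the profile when necessary.
\end{definition}

Equation \eqref{eq:ode} describes a vertex that may stop at one of its births, and earns $R(u)$ if time $u$ then remains. Infinite rates will represent degrees about which a learner has too little information.

\begin{proposition}[Structure of the prices]\label{prop:prices}
The prices of a profile exist and are unique. They have the following properties.
\begin{enumerate}
\item[(i)] The price $b_d(u)$ is nondecreasing in $d$, in $u$, and in the profile. Hence $\tau_d$ is nonincreasing in $d$ and in the profile.
\item[(ii)] If two profiles are finite and equal on $\{1,\ldots,K\}$, their prices at $(d,u)$ differ by at most the probability that the degree chain from $d$ exceeds $K$ by time $u$.
\item[(iii)] We have $b_1\geq1-R$, with equality on $[0,\tau_1]$. For finite $g_d$,
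\begin{equation}\label{eq:bellman}
 b_d'=g_d\bigl(\max\{b_{d+1},1-b_1\}-b_d\bigr).
\end{equation}
\item[(iv)] The margin $\Delta_d(u)$ is nonincreasing in $u$ and has the sign of $\tau_d-u$. Moreover,
\begin{equation}\label{eq:margin}
 \Delta_d(u)\leq e^{-2u},\qquad
 |\Delta_d(u)|\geq\tfrac12\bigl|e^{-2u}-e^{-2\tau_d}\bigr|.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The integral form of \eqref{eq:ode} is
\[
 b_d(u)=\int_0^ug_de^{-g_d(u-v)}\max\{b_{d+1}(v),R(v)\}\,dv.
\]
Subtracting two such equations and iterating in $d$ proves (ii) for any solutions with values in $[0,1]$. Non-explosion then gives uniqueness on $\F_\delta$. For an eventually infinite profile, the equations determine the prices backwards in $d$. For $f\in\F_\delta$, replace $f_d$ by $\infty$ for $d>K$. The resulting prices decrease with $K$, and their limit solves the integral equations.

It suffices to prove (i) for eventually infinite profiles, by backward induction. If $b_{d+2}\geq b_{d+1}$ and $g_{d+1}<\infty$, then $b_{d+1}'\geq g_d(\max\{b_{d+1},R\}-b_{d+1})$. Thus $(b_{d+1}-b_d)'\geq-g_d(b_{d+1}-b_d)$, and $b_{d+1}\geq b_d$. The bracket in \eqref{eq:ode} is therefore nonnegative, which gives monotonicity in $u$. Similarly, if $f\leq g$, $g_d<\infty$ and $b^f_{d+1}\leq b^g_{d+1}$, then $(b^g_d-b^f_d)'\geq-f_d(b^g_d-b^f_d)$.

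The function $1-R$ solves $y'=R-y$ with $y(0)=0$, while $b_1'\geq R-b_1$ with equality on $[0,\tau_1]$. This proves the first claim in (iii). Beyond $\tau_1$ we have $1-b_1\leq R\leq b_{d+1}$, so the maxima in \eqref{eq:ode} and \eqref{eq:bellman} always agree.

For (iv), $\Delta_d\leq1-2b_1\leq e^{-2u}$. If $u\leq\tau_d$, then $\Delta_d(u)=R(u)-b_{d+1}(u)\geq R(u)-R(\tau_d)$, where $R(\infty)=1/2$. This margin vanishes at a finite $\tau_d$. If $u\geq\tau_d$, then $-\Delta_d(u)\geq b_{d+1}(u)-R(u)\geq R(\tau_d)-R(u)$.
\end{proof}

\begin{lemma}[Elementary bounds]\label{lem:elementary}
If $g_d<\infty$, then
\begin{equation}\label{eq:price-bounds}
 e^{-g_du}\leq1-b_d(u)\leq u+e^{-g_du},\qquad
 b_d'(u)\leq1+\log g_d+g_de^{-g_du}.
\end{equation}
If also $d\geq2$, then
\begin{equation}\label{eq:threshold-bounds}
 \tau_{d-1}\leq1+\log^+\frac1{g_d-1},\qquad
 \tau_{d-1}\leq\frac{C\log g_d}{g_d}\quad\text{when }g_d\geq2.
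\end{equation}
\end{lemma}

\begin{proof}
The inequality $b_d'\leq g_d(1-b_d)$ gives the lower bound on $1-b_d$. From $(R-b_d)'\leq-e^{-2u}-g_d(R-b_d)$ we get
\[
 R(u)-b_d(u)\leq e^{-g_du}\Bigl(1-\int_0^ue^{(g_d-2)v}\,dv\Bigr).
\]
Together with $1-R(u)\leq u$, this gives the upper bound on $1-b_d$. It also gives $\tau_{d-1}\leq\log(g_d-1)/(g_d-2)$, read as $1$ at $g_d=2$, and \eqref{eq:threshold-bounds} follows. Finally, use $b_d'(u)\leq g_d(1-b_d(v))$ at $v=\min\{u,(\log g_d)/g_d\}$.
\end{proof}

\section{Matching under a known attachment function}\label{sec:known}

Fix $f\in\F_\delta$. The \emph{clock}
\[
 u_t=u_t^f=\E_f\Bigl[\,\sum_{s=t}^{n-1}\frac1{Z_s}\Bigm|\hist_t\Bigr]
\]
is the expected continuous time until the tree has $n$ vertices. We show that one arrival changes it very little. The proof uses the following weights.

\begin{lemma}[Reproductive values]\label{lem:malthus}
There is $\lambda\in[1,1+\omega]$ for which $\pi_k=\prod_{i=1}^kf_i/(f_i+\lambda)$ satisfies $\sum_{k\geq1}\pi_k=1$. With $\pi_0=1$, the numbers $h_k=\sum_{j\geq k}\pi_j/\pi_{k-1}$ satisfy $h_1=1$ and
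\begin{equation}\label{eq:h}
 \lambda h_k=f_k(1+h_{k+1}-h_k),\qquad 0\leq h_{k+1}-h_k\leq\omega.
\end{equation}
\end{lemma}

\begin{proof}
A degree chain with rates $a(i+\delta)$, started at $k$, has mean birth rate $a(k+\delta)e^{as}$ at time $s$. Its Laplace transform gives
\begin{equation}\label{eq:affine-sum}
 \sum_{j\geq k}\prod_{i=k}^j\frac{a(i+\delta)}{a(i+\delta)+z}=\frac{a(k+\delta)}{z-a},\qquad z>a>0.
\end{equation}
Let $a_\infty=\lim_df_d/(d+\delta)$. By comparison with \eqref{eq:affine-sum}, the series $\sum_k\prod_{i\leq k}f_i/(f_i+z)$ is finite and continuous for $z>a_\infty$. There it is at least $1/z$ and at least $a_\infty(1+\delta)/(z-a_\infty)$. For $z>\omega$ it is at most $1/(z-\omega)$. These bounds give $\lambda$.

The identity in \eqref{eq:h} restates $h_k=f_k(1+h_{k+1})/(f_k+\lambda)$, and $h$ is nondecreasing because $f$ is. The remaining bound is equivalent to $\lambda h_k\leq(1+\omega)f_k$, which we prove by induction. Put $a=f_k/(k+\delta)$. If $a\leq\gamma\lambda$, then \eqref{eq:affine-sum} gives $h_k\leq f_k/(\lambda-a)\leq(1+\omega)f_k/\lambda$. Otherwise the induction hypothesis gives $h_k\leq1+\omega(k-1)=\omega f_k/a<(1+\omega)f_k/\lambda$.
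\end{proof}

In the continuous embedding, let $N$ be the number of vertices and $V=\sum_vh_{d(v)}$. By \eqref{eq:h}, $N\leq V\leq(1+\omega)N$, the jumps of $V$ lie in $[1,1+\omega]$, and its drift is $\lambda V$. Since $x-x^2/2\leq\log(1+x)\leq x$ for $x\geq0$,
\begin{equation}\label{eq:drift}
 \text{the drift of }\log V\text{ lies in }[\lambda-C/N,\lambda].
\end{equation}

\begin{lemma}[Clock increments]\label{lem:clock}
For $2\leq t<n$ and every history, $0\leq u_t-u_{t+1}\leq C/t$. Moreover, $\E[u_t-u_{t+1}\mid\hist_t]=1/Z_t$.
\end{lemma}

\begin{proof}
The conditional mean follows from the definition. Start two continuous processes from $T_t$ and $T_{t+1}$, and mark the second by primes. As $f$ is nondecreasing, they can be coupled so that every birth in the first also occurs in the second. Their hitting times of size $n$ satisfy $\Theta'\leq\Theta$, and $u_t-u_{t+1}=\E[\Theta-\Theta']\geq0$.

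At time $\Theta'$ we have $V'-V\geq n-N$. Concavity of the logarithm then gives $\log(n/N)\leq(1+\omega)\log(V'/V)$. The first process needs expected additional time at most $\sum_{s=N}^{n-1}1/s\leq2\log(n/N)$. By \eqref{eq:drift} and Dynkin's formula,
\[
 \E\log\frac{V'(\Theta')}{V(\Theta')}
 \leq\frac Ct+C\,\E\int_0^\Theta\frac{ds}{N(s)}
 \leq\frac Ct+C\sum_{s\geq t}\frac1{s^2}\leq\frac Ct.\qedhere
\]
\end{proof}

For any policy, define the \emph{decision loss} at the arrival of vertex $t+1$ by
\[
 \Gamma_t=\Gamma^f_t=\ind_{\{\text{parent free}\}}
 \bigl(\max\{0,\Delta_{D_t}(u_t)\}-\ind_{\{\text{accept}\}}\Delta_{D_t}(u_t)\bigr)\in[0,1].
\]

\begin{theorem}[Regret identity]\label{thm:identity}
Uniformly over $f\in\F_\delta$ and all policies $A$,
\begin{equation}\label{eq:identity}
 \reg_n(f,A)=\sum_{t=2}^{n-1}\E_f\Gamma_t+O(\log^2n).
\end{equation}
In particular, accepting a feasible edge exactly when $u_t\leq\tau_{D_t}$ has regret $O(\log^2n)$.
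\end{theorem}

\begin{proof}
Let $U_t$ be the free set after the decision at time $t$, and put $\Phi_t(u)=\sum_{v\in U_t}b_{d_t(v)}(u)$. First hold the clock at $u_t$. If the parent is matched, the reward plus the change in $\Phi$ is $b_1$. If it is free and has degree $d$, this quantity is $b_1+b_{d+1}-b_d$ on rejection and $1-b_d$ on acceptance. By \eqref{eq:bellman},
\[
 \ind_{\{\text{accept}\}}+\Phi_{t+1}(u_t)-\Phi_t(u_t)
 =b_1(u_t)+\ind_{\{\text{parent free}\}}\frac{b'_{D_t}(u_t)}{f_{D_t}}-\Gamma_t.
\]
Given $(\hist_t,U_t)$, the middle term on the right has mean $\Phi_t'(u_t)/Z_t$.

Now move the clock. Set $\Lambda_t=\log n+n/(n-t)$. We have $u_{t+1}\geq c(n-t-1)/n$ and $f_de^{-f_du}\leq\min\{f_d,1/u\}$. Hence \eqref{eq:price-bounds} gives $b_d'\leq C\Lambda_t$ on $[u_{t+1},u_t]$ for $d\leq n+1$. By \eqref{eq:ode}, for $d\leq n$ the derivative $b_d'$ is Lipschitz there with constant $Cf_d\Lambda_t$. The sums $\Phi_{t+1}$ and $\Phi_t$ differ in at most three terms. Taylor's formula, Lemma~\ref{lem:clock} and $Z_t\leq Ct$ therefore give
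\[
 \Phi_{t+1}(u_{t+1})-\Phi_{t+1}(u_t)=-(u_t-u_{t+1})\Phi_t'(u_t)+O(\Lambda_t/t).
\]
The main term has conditional mean $-\Phi_t'(u_t)/Z_t$, so the two derivative terms cancel in expectation. Since $\Phi_n(u_n)=0$, $\Phi_2\leq2$ and $\sum_t\Lambda_t/t=O(\log^2n)$, summation yields
\[
 \E_f|M_n^A|=\sum_{t=2}^{n-1}\E_fb_1(u_t)-\sum_{t=2}^{n-1}\E_f\Gamma_t+O(\log^2n).
\]
The first sum does not depend on $A$. The second is nonnegative, and it vanishes for the stated threshold policy by Proposition~\ref{prop:prices}(iv).
\end{proof}

\section{Propagation of thresholds}\label{sec:spacing}

Under uniform attachment, $b_d=1-R$ and $\Delta_d(u)=e^{-2u}$ for all $d$. Acceptance is always preferred, but by an exponentially small margin. Reinforcement at a distant degree can overturn such a margin, and this section quantifies the effect. Put
\[
 \sigma=\frac1w-1,\qquad \mu=\sigma+2,\qquad\text{so that}\qquad \log(1+\sigma)=\mu w=1+w.
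\]

Let $g$ be a profile and $u\geq\tau_k$. Run its degree chain $X$ from $k+1$, and stop at the first time $s$ for which $u-s\leq\tau_{X_s-1}$ or $g_{X_s}=\infty$. Denote the final state by $J+1$. Jumps do not increase the threshold. Thus at the stopping time either $u-s=\tau_J$, or $g_{J+1}=\infty$ and $\tau_J=0$. In both cases the price is $R(\tau_J)$. Before stopping, $u-s\geq\tau_{X_s}$, so \eqref{eq:ode} makes $b_{X_s}(u-s)$ a bounded martingale. Consequently,
\begin{equation}\label{eq:exit}
 b_{k+1}(u)-\tfrac12=\tfrac12\E e^{-2\tau_J}.
\end{equation}

\begin{lemma}[Threshold spacing]\label{lem:spacing}
For every profile and all $d\leq k$,
\[
 \tau_d\leq\tau_k+w(k-d)+C\log(k-d+2).
\]
\end{lemma}

\begin{proof}
We may assume $\tau_k<\infty$. For finite $g_i$ we have $b_i'\geq b_{i+1}-b_i\geq0$, so all prices have the same limit as $u\to\infty$. This limit is at least $R(\tau_k)>1/2$. Hence all thresholds are finite.

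Choose $j\in[d,k]$ maximising $\tau_j+wj$. It suffices to prove the claim with $j$ in place of $d$, and we may assume $j<k$. Then $\tau_{j+i}\leq\tau_j-wi$ for $0\leq i\leq k-j$. Set $u=\tau_j-w/2>\tau_{j+1}$. On $[u,\tau_j]$,
\[
 b_{j+1}'\geq b_{j+2}(u)-R(u),\qquad 1-R(u)\leq b_{j+1}\leq R(u).
\]
Integration gives $(w/2)(b_{j+2}(u)-R(u))\leq e^{-2u}$. Therefore
\begin{equation}\label{eq:one-step}
 b_{j+2}(u)-\tfrac12\leq Ce^{-2\tau_j}.
\end{equation}

For a lower bound, apply \eqref{eq:exit} to the chain from $j+2$, with holding times $\xi_i/g_{j+1+i}$. Put $m=k-j-1$ and $S_i=\xi_1+\cdots+\xi_i$. Suppose that $S_i<w(i-1/2)$ for $1\leq i\leq m$. Unless it has already met an infinite rate, the chain leaves state $j+1+i$ with more than $\tau_j-wi\geq\tau_{j+i}$ time remaining. Hence $J\geq k$ or $\tau_J=0$, and in either case $\tau_J\leq\tau_k$.

If $S_r\leq wr$, some cyclic shift of $(\xi_1,\ldots,\xi_r)$ has every $i$th partial sum at most $wi$. By Stirling's formula and $we^{1-w}=e^{-2w}$,
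\[
 \Pr(S_i\leq wi\text{ for all }i\leq r)\geq\frac{\Pr(S_r\leq wr)}r
 \geq\frac{e^{-wr}(wr)^r}{r\cdot r!}\geq c\,r^{-3/2}e^{-2wr}.
\]
Require $\xi_1<w/2$ and apply this bound to the next $m-1$ variables, if there are any. It follows that $b_{j+2}(u)-1/2\geq c(m+1)^{-3/2}e^{-2wm-2\tau_k}$. Comparison with \eqref{eq:one-step} proves the claim.
\end{proof}

In particular, \eqref{eq:threshold-bounds} shows that $\tau_1^f<\infty$ for every nonconstant $f$. The upper bound will use the following multiplicative form of the lemma.

\begin{lemma}[Growth beyond a threshold]\label{lem:growth}
For a profile with finite thresholds, $d\leq k$, and $u\geq\tau_k$,
\begin{align}
 e^{\mu(\tau_d-\tau_k)}&\leq(2+\tau_d)^C\prod_{i=d+1}^k(1+\sigma/g_i),\label{eq:product}\\
 b_{k+1}(u)-\tfrac12&\leq(2+\tau_k)^Ce^{\sigma u-\mu\tau_k}.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Put $L=2+\tau_d$. Let $m$ be the largest positive integer at most $\min\{k-d,\lceil L/w\rceil\}$ with $g_{d+m}\leq1+1/L$, or zero if none exists. The logarithm of the product is at least $m(\mu w-1/L)\geq\mu wm-C$. It remains to show that $\tau_d-\tau_k\leq wm+C\log L$. This is immediate if $m=\lceil L/w\rceil$, and follows from Lemma~\ref{lem:spacing} if $m=k-d$. Otherwise $g_{d+m+1}>1+1/L$, so $\tau_{d+m}\leq1+\log L$ by \eqref{eq:threshold-bounds}. Apply Lemma~\ref{lem:spacing} to $d$ and $d+m$.

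For \eqref{eq:growth}, consider the stopped chain in \eqref{eq:exit}. The process $e^{\sigma(u-s)}\prod_{i=k+1}^{X_s-1}(1+\sigma/g_i)$ is a nonnegative local martingale starting at $e^{\sigma u}$. By \eqref{eq:product}, its final value is at least $(2+\tau_k)^{-C}e^{\mu\tau_k}e^{-2\tau_J}$. Take expectations and use \eqref{eq:exit}.
\end{proof}

\section{Lower bounds from unobserved degrees}\label{sec:lower}

Both constructions use two functions that agree on all degrees seen so far, yet call for opposite decisions at a leaf. We first check that no policy can avoid these decisions.

\begin{lemma}[Free leaves]\label{lem:leaves}
Let $F_t$ be the number of free leaves at time $t$. For every policy and every $f\in\F_\delta$, $\Pr(F_t<t/9)\leq Ce^{-ct}$.
\end{lemma}

\begin{proof}
Let $I_s$ indicate that the edge of vertex $s+1$ is not accepted, and $I_s'$ that its parent is a free leaf. Then $F_{s+1}=F_s+I_s-I_s'$. As $Z_s\geq s$,
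\[
 sF_{s+1}\geq(s-1)F_s+sI_s-s(I_s'-F_s/Z_s).
\]
Sum over $2\leq s<t$. At most $t/2$ edges are accepted, so $\sum_ssI_s\geq t^2/8-O(t)$. The final terms are martingale differences bounded by $t$. By Azuma's inequality, their sum exceeds $t^2/100$ in absolute value with probability at most $2e^{-ct}$.
\end{proof}

Suppose $f,g\in\F_\delta$ agree up to degree $K$. Let $B_t\in\hist_t$ be an event on which all degrees are at most $K$ and
\begin{equation}\label{eq:opposite}
 \Delta_1^f(u_t^f)\geq\varepsilon,\qquad\Delta_1^g(u_t^g)\leq-\varepsilon.
\end{equation}
On $B_t$, the history, the policy's choices and the next parent have the same joint law under $f$ and $g$. If this parent is a free leaf, then $\Gamma_t^f+\Gamma_t^g\geq\varepsilon$. Thus every policy, randomised or not, satisfies
\begin{equation}\label{eq:two-point}
 \E_f\Gamma_t^f+\E_g\Gamma_t^g\geq c\,\varepsilon\bigl({\textstyle\Pr_f}(B_t)-Ce^{-ct}\bigr).
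\end{equation}

\begin{theorem}[Nearly uniform trees]\label{thm:lower1}
For every $\delta>-1$, $\mathfrak R_n(\delta)\gtrsim n^\rho$.
\end{theorem}

\begin{proof}
Put $\alpha=\log2/(\log2+w)$ and $K=\lceil\alpha\log_2n\rceil$. Take $f\equiv1$ and $g_d=1+\ind_{\{d>K\}}/(K+\delta)$. Both belong to $\F_\delta$. By \eqref{eq:threshold-bounds}, $\tau_K^g\leq1+\log(K+\delta)$. Lemma~\ref{lem:spacing} then gives
\[
 \tau_1^g\leq wK+C\log K\leq(1-\alpha)\log n+C_1\log\log n
\]
for a constant $C_1>0$. Under either law, $Z_s=s(1+O(1/\log n))$, so both clocks equal $\log(n/t)+O(1)$ on every history.

Let $t_0=n^\alpha/(\log n)^{C_1+2}$ and $t_0\leq t\leq2t_0$. Then $u_t^g\geq\tau_1^g+1$. By \eqref{eq:margin} and $\Delta_1^f(u)=e^{-2u}$, condition \eqref{eq:opposite} holds with $\varepsilon=c(t_0/n)^2$.

Take $B_t$ to be the event that all degrees are at most $K$. The mean $m_t=\E_f\sum_v2^{d_t(v)}$ satisfies $m_{t+1}=(1+1/t)m_t+2$, so $m_t=O(t\log t)=o(2^K)$. Hence $\Pr_f(B_t)\to1$. Sum \eqref{eq:two-point} over $t$ and apply Theorem~\ref{thm:identity}. The two regrets add up to at least $ct_0^3/n^2-C\log^2n$, and $3\alpha-2=\rho$.
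\end{proof}

\begin{theorem}[Trees with large hubs]\label{thm:lower2}
For $-1<\delta<0$, $\mathfrak R_n(\delta)\geq c\,n^{-\delta/(2+\delta)}$.
\end{theorem}

\begin{proof}
Take $f_d=\omega(d+\delta)$. Its total weight $Z_s^f=(1+\omega)s-2\omega$ and its clock are deterministic. Also $0<\tau_1^f<\infty$. Put $a_0=e^{-(1+\omega)\tau_1^f}$ and fix $a_0<a_1<a_2<1$.

\citet{mori2005} proved that the maximum degree in this tree, divided by $t^\gamma$, converges almost surely to a positive finite random variable $\chi$. Choose $y>0$ with $\Pr(\chi a_1^\gamma<y<\chi a_2^\gamma)>0$. Set $K=\lceil yn^\gamma\rceil$ and $g_d=f_{\min\{d,K\}}$, so that $g\in\F_\delta$. The two laws agree until the first time $\nu$ at which a vertex has degree $K$. For some constant $p>0$ and all large $n$, $\Pr(a_1n<\nu\leq a_2n)\geq2p$. For $t\leq a_1n$, the event
\[
 B_t=\{\nu>t,\ \Pr(\nu\leq a_2n\mid\hist_t)\geq p\}
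\]
therefore has probability at least $p$.

Under $g$, we have $Z_s^f-Z_s^g=\omega\sum_v(d_s(v)-K)^+$. After time $\nu$, the first vertex to reach degree $K$ is chosen with probability at least $cK/n$ at each step. On $B_t$, it follows that $\E_g[Z_s^f-Z_s^g\mid\hist_t]\geq cK$ for $s\geq(1+a_2)n/2$. Since $1/Z_s^g-1/Z_s^f\geq c(Z_s^f-Z_s^g)/n^2$, we obtain
\[
 u_t^g\geq u_t^f+3z\quad\text{on }B_t,\qquad\text{where }z=c\,n^{\gamma-1}.
\]

At least $cnz$ times $t$ satisfy $\tau_1^f-2z\leq u_t^f\leq\tau_1^f-z$, and all of them are $(a_0+o(1))n$. For these times, \eqref{eq:margin} gives $\Delta_1^f(u_t^f)\geq cz$. The affine degree chain from degree one or two has an exponential tail at bounded times. By Proposition~\ref{prop:prices}(ii) and \eqref{eq:margin}, on $B_t$,
\[
 \Delta_1^g(u_t^g)\leq\Delta_1^g(\tau_1^f+z)\leq\Delta_1^f(\tau_1^f+z)+Ce^{-cK}\leq-cz.
\]
By \eqref{eq:two-point} and Theorem~\ref{thm:identity}, the two regrets add up to at least $cnz^2-C\log^2n$. Finally, $2\gamma-1=-\delta/(2+\delta)>0$.
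\end{proof}

\section{Estimating the clock and the attachment function}\label{sec:estimation}

Since $\F_\delta\subseteq\F_0$ for $\delta\geq0$, we assume from now on that $-1<\delta\leq0$. Thus $\gamma\geq1/2$. Fix $f\in\F_\delta$, and put $\beta=\gamma\lambda$ and $\ell=\lceil\log^2n\rceil$.

Consider a vertex of degree $k$ at continuous time zero, together with its new children and all their descendants. Let $\phi_k(a)$ be the expected sum of $f_{d(v)}-\lambda$ over this family at time $a$. The family grows like $e^{\lambda a}$, but this centred sum grows more slowly.

\begin{lemma}[Influence of one birth]\label{lem:influence}
For all $k\geq1$ and $a\geq0$,
\[
 |\phi_1(a)|+|\phi_{k+1}(a)-\phi_k(a)|\leq C(1+a)e^{\beta a}.
\]
\end{lemma}

\begin{proof}
Let $X^k$ be the degree chain from $k$, and $m_k(a)=\E f_{X_a^k}$. Summing over the children of the initial vertex gives
\begin{equation}\label{eq:renewal}
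 \phi_k=m_k-\lambda+m_k*\phi_1.
\end{equation}
By \eqref{eq:h}, $f_k(h_{k+1}-h_k)=\lambda h_k-f_k\in[0,\beta h_k]$. Hence $m_k(a)\leq\lambda\E h_{X_a^k}\leq\lambda h_ke^{\beta a}\leq Cf_ke^{\beta a}$. The backward and forward equations give $f_k(\E X_a^{k+1}-\E X_a^k)=\partial_a\E X_a^k=m_k(a)$. Under a monotone coupling, \eqref{eq:basic} now yields
\[
 0\leq m_{k+1}(a)-m_k(a)\leq\omega m_k(a)/f_k\leq Ce^{\beta a}.
\]
By \eqref{eq:renewal}, it remains to show that $|\phi_1(a)|\leq\beta e^{\beta a}$.

The function $H(a)=\E h_{X_a^1}$ has $H(0)=1$ and $H'=\lambda H-m_1\in[0,\beta H]$. Put $Q(a)=e^{-\beta a}H(a)$ and $q=-Q'$. Then $q$ is a subprobability density and $q\leq\beta Q$. Its renewal density $r=\sum_{j\geq1}q^{*j}$ satisfies
\[
 0\leq r=q+r*q\leq\beta(Q+r*Q)=\beta.
\]
Write $\mathcal L$ for the Laplace transform. For large $p$ we have $\mathcal Lm_1(p)=1-(p-\lambda)\mathcal LH(p)$ and $\mathcal LH(p)=(1-\mathcal Lq(p-\beta))/(p-\beta)$. Equation \eqref{eq:renewal} at $k=1$ therefore gives
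\[
 1+\mathcal L\phi_1(p)=\frac1{p\,\mathcal LH(p)}=\Bigl(1-\frac\beta p\Bigr)\bigl(1+\mathcal Lr(p-\beta)\bigr).
\]
Thus $\phi_1(a)=e^{\beta a}r(a)-\beta-\beta\int_0^ae^{\beta s}r(s)\,ds$, which has absolute value at most $\beta e^{\beta a}$.
\end{proof}

We use Freedman's inequality in discrete and continuous time \citep{freedman1975,vdg1995}. If a martingale $M$ has jumps bounded by $B$ and predictable quadratic variation $\langle M\rangle$, then
\begin{equation}\label{eq:freedman}
 \Pr\bigl(|M_s-M_0|\geq x\text{ and }\langle M\rangle_s\leq v\text{ for some }s\bigr)\leq2e^{-x^2/(2v+2Bx)}.
\end{equation}
Let $N_k(t)$ and $N_{>k}(t)$ count the vertices of $T_t$ with degree equal to $k$ and greater than $k$. Define a deterministic clock and an estimated clock by
\[
 x_t=\frac1\lambda\log\frac nt,\qquad
 \widehat u_t=\Bigl(\frac t{N_1(t)}-1\Bigr)\log\frac nt.
\]

\begin{lemma}[Uniform concentration]\label{lem:concentration}
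With probability $1-O(n^{-2})$, for all $2\leq t<n$ and $0\leq k\leq n$,
\begin{gather}
 N_{>k}(t)\leq C(t\pi_k+\ell),\qquad t\pi_k\leq C(N_{>k}(t)+\ell),\label{eq:counts}\\
 |u_t-x_t|+|\widehat u_t-x_t|\lesssim t^{\gamma-1}x_t.\label{eq:clocks}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Birth times.} Let $\Theta_t$ be the time at which the embedding reaches size $t$, and $V_t$ the value of $V$ then. By \eqref{eq:drift}, the increment $Y_t=\log(V_{t+1}/V_t)-\lambda(\Theta_{t+1}-\Theta_t)$ has conditional mean $O(t^{-2})$. Its absolute value is conditionally dominated by $C(1+\xi)/t$. For small $c$ and $t\geq\ell$, the conditional mean of $e^{\pm c\ell Y_t}$ is therefore at most $e^{C\ell^2/t^2}$. These factors have product at most $e^{C\ell}$. The maximal inequality for nonnegative supermartingales and $t\leq V_t\leq Ct$ show that, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:times}
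 |\lambda(\Theta_t-\Theta_s)-\log(t/s)|\leq C_2\qquad(\ell\leq s\leq t\leq n)
\end{equation}
for a constant $C_2$.

\emph{Degree counts.} The case $k=0$ is trivial. For $k\geq1$, let $S_v$ be the age at which vertex $v$ reaches degree $k+1$. These ages are independent and identically distributed, with $\E e^{-\lambda S_v}=\pi_k$. Under \eqref{eq:times}, for $\ell\leq v\leq t$,
\[
 v\leq e^{-C_2}te^{-\lambda S_v}\ \Longrightarrow\ d_t(v)>k\ \Longrightarrow\ v\leq e^{C_2}te^{-\lambda S_v}.
\]
The number of $v\geq1$ satisfying either outer condition is a sum of independent indicators, with mean within one of $e^{\mp C_2}t\pi_k$. Chernoff's bounds and a union bound give \eqref{eq:counts}.

\emph{Total weight.} We claim that, with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:weight}
 |Z_t-\lambda t|\lesssim t^\gamma\qquad(2\leq t<n).
\end{equation}
Only $t\geq\ell$ needs proof. Measure time from $\Theta_\ell$ and fix $a\leq\log n$. The process $M_s=\sum_v\phi_{d(v)}(a-s)$, with vertices and degrees taken at time $s\leq a$, is a martingale. Its final value is $Z-\lambda N$ at time $a$. By Lemma~\ref{lem:influence}, $|M_0|\lesssim e^{\beta a}$, and a jump at time $s$ has size $\lesssim e^{\beta(a-s)}$. Stop $M$ when $N(s)>e^{C_2}\ell e^{\lambda s}$. Under \eqref{eq:times}, this does not happen before size $n$. Since $2\beta\geq\lambda$, the stopped martingale satisfies
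\[
 \langle M\rangle_a\lesssim\int_0^ae^{\lambda s+2\beta(a-s)}\,ds\lesssim e^{2\beta a}.
\]
By \eqref{eq:freedman}, with probability $1-O(n^{-10})$ its final value has absolute value $\lesssim e^{\beta a}$ for all $a\in n^{-12}\mathbb Z\cap[0,\log n]$. With the same probability, every holding time before size $n$ exceeds $n^{-12}$. Each $T_t$ with $\ell\leq t<n$ is then the state at a grid point $a$, and $e^{\lambda a}\leq t$ by \eqref{eq:times}. This proves \eqref{eq:weight}.

\emph{The two clocks.} Under \eqref{eq:weight}, $|\sum_{s=t}^{n-1}1/Z_s-x_t|\lesssim t^{\gamma-1}x_t$, and the sum is always at most $Cx_t$. By Doob's inequality, with probability $1-O(n^{-9})$ the conditional probability given $\hist_t$ that \eqref{eq:weight} fails is at most $1/n$ for all $t$. This proves \eqref{eq:clocks} for $u_t$.

Finally, $y_t=N_1(t)-\lambda t/(1+\lambda)$ satisfies
\[
 y_{t+1}=\Bigl(1-\frac1{\lambda t}\Bigr)y_t
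 +N_1(t)\Bigl(\frac1{\lambda t}-\frac1{Z_t}\Bigr)
 +\Bigl(\frac{N_1(t)}{Z_t}-\ind_{\{D_t=1\}}\Bigr).
\]
Solve this linear recursion. Its weights are deterministic and lie in $[0,1]$. Applying \eqref{eq:weight} to the second term and Azuma's inequality to the third gives $|y_t|\lesssim t^\gamma$ with the required probability. Lemma~\ref{lem:leaves} gives $N_1(t)\geq t/9$ for all $t\geq\ell$, outside an event of probability $Cne^{-c\ell}$, and $N_1(t)\geq2$ always. Hence $|t/N_1(t)-1-1/\lambda|\lesssim t^{\gamma-1}$.
\end{proof}

To estimate $f_k$, we compare attachments at degree $k$ with attachments at leaves. At time $s$, put $\overline f_1=1$ and, for $k\geq2$,
\[
 W_k(s)=\sum_{t=2}^{s-1}\frac{N_k(t)}{N_1(t)}\ind_{\{D_t=1\}},\qquad
 \overline f_k=\frac{N_{>k}(s)+\ell\sqrt{N_{>k}(s)}}{W_k(s)}.
\]
Set $\overline f_k=\infty$ instead if $N_{>k}(s)<4\ell^2$ or $W_k(s)=0$. The \emph{optimistic profile} is $\widehat f^{(s)}_k=\max_{j\leq k}\overline f_j$.

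The analysis uses a deterministic envelope. Let $\epsilon_k=\ell^2/\sqrt{s\pi_k}$, and let $K=K(s)$ be the first $k\geq2$ with $\epsilon_k>1/\ell$. Since $\pi_k\leq1/k$, we have $K\leq s$. Define the profile
\begin{equation}\label{eq:envelope}
 g^{(s)}_1=1,\qquad g^{(s)}_k=(1+\epsilon_k)f_k\quad(2\leq k<K),\qquad g_k^{(s)}=\infty\quad(k\geq K).
\end{equation}

\begin{lemma}[Confidence profile]\label{lem:confidence}
With probability $1-O(n^{-2})$, $f\leq\widehat f^{(s)}\leq g^{(s)}$ for all $2\leq s<n$.
\end{lemma}

\begin{proof}
Fix $k\geq2$ and put $p_t=f_kN_k(t)/Z_t$. We have $N_{>k}(s)=\sum_{t<s}\ind_{\{D_t=k\}}$. Thus $N_{>k}(s)-\sum_{t<s}p_t$ and $N_{>k}(s)-f_kW_k(s)$ are martingales. The increments of the first are bounded by one and have conditional variance at most $p_t$. Stop the second when $Z_t/N_1(t)>C\ell$; by Lemma~\ref{lem:leaves}, this has probability at most $Cne^{-c\ell}$. Until then its increments are bounded by $C\ell$ and have conditional variance at most $C\ell p_t$.

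Apply \eqref{eq:freedman} to both, with a union bound over $k$ and the value of $\lceil\sum_{t<s}p_t\rceil$. With probability $1-O(n^{-2})$, for all $k$ and $s$,
\[
 \sum_{t<s}p_t\leq C(N_{>k}(s)+\log n),\qquad
 |N_{>k}(s)-f_kW_k(s)|\leq C\bigl(\sqrt{\ell N_{>k}(s)\log n}+\ell\log n\bigr).
\]
If $N_{>k}(s)\geq4\ell^2$, the last bound is at most $\ell\sqrt{N_{>k}(s)}$, and so $f_k\leq\overline f_k\leq f_k(1+4\ell/\sqrt{N_{>k}(s)})$. For $2\leq k<K$ we have $s\pi_k\geq\ell^6$. Then \eqref{eq:counts} gives $N_{>k}(s)\geq cs\pi_k\geq4\ell^2$, and hence $\overline f_k\leq(1+\epsilon_k)f_k$. Taking running maxima preserves the bounds, because $f$ and $g^{(s)}$ are nondecreasing.
\end{proof}

\section{Learning with optimistic updates}\label{sec:learning}

\subsection{Sensitivity of the margins}

The envelope lowers the threshold of degree $d$. We bound the true margin at the lowered threshold, including the effect of every higher degree.

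\begin{lemma}[Margin at an optimistic threshold]\label{lem:sensitivity}
Let $2\leq s<n$, $g=g^{(s)}$, $1\leq d\leq K-2$, and $\tau=\tau_d^g$. Then
\[
 0\leq\Delta_d^f(\tau)\lesssim\frac{e^{(\kappa/2-1)\tau}}{f_d\sqrt{s\pi_d}},\qquad
 f_{d+1}e^{-f_{d+1}\tau}\lesssim1.
\]
\end{lemma}

\begin{proof}
In this proof $\tau_k$ means $\tau_k^g$. Since $g_2-1\geq1/n$, \eqref{eq:threshold-bounds} gives $\tau_k\leq1+\log n$ for every $k$. Put $e_k=b_k^g-b_k^f\geq0$. As $\tau\leq\tau_d^f\leq\tau_1^f$, we have $\Delta_d^f(\tau)=R(\tau)-b^f_{d+1}(\tau)=e_{d+1}(\tau)$.

For $2\leq k<K$, define
\[
 G_k=\max\{b_{k+1}^g,R\}-b_k^f,\qquad
 \psi_k(u)=\int_0^uf_ke^{-f_k(u-v)}G_k(v)\,dv.
\]
On $[0,\tau_k]$ the maximum in \eqref{eq:ode} equals $R$ for both profiles. Subtracting the two equations gives
\[
 e_k'(u)\leq f_k\bigl(\ind_{\{u>\tau_k\}}e_{k+1}(u)+\epsilon_kG_k(u)-e_k(u)\bigr).
\]
At the last index, $e_K\leq G_{K-1}\lesssim\epsilon_{K-1}G_{K-1}$, because $\epsilon_{K-1}\geq\epsilon_K/\sqrt{1+\lambda}\geq c/\ell$. Integrate and iterate from $k=d+1$. With $Y_k=\tau-\sum_{i=d+1}^{k-1}\xi_i/f_i$, we obtain
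\[
 e_{d+1}(\tau)\lesssim\frac\Sigma{\sqrt{s\pi_d}},\qquad
 \Sigma=\sum_{k=d+1}^{K-1}\sqrt{\frac{\pi_d}{\pi_k}}\;\E\bigl[\psi_k(Y_k);\,Y_k\geq\tau_{k-1}\bigr].
\]
We show that $\Sigma\lesssim e^{(\kappa/2-1)\tau}/f_d$. Let $C_0$ be a constant large enough for the second case below.

\emph{Case 1: $\tau\leq C_0$.} For $d<k<K$, \eqref{eq:threshold-bounds} gives $g_k\tau_{k-1}\leq C\log n$. In particular, $\tau\lesssim1/f_{d+1}$. Since $\epsilon_k\leq1/\ell$, also $(g_k-f_k)\tau_{k-1}\leq C$. By \eqref{eq:price-bounds},
\[
 e^{-f_k\tau_{k-1}}\leq Ce^{-g_k\tau_{k-1}}\leq C\bigl(1-R(\tau_{k-1})\bigr)\leq C\tau.
\]
Taking $k=d+1$ proves the second assertion. Next, $G_k(v)\leq1-b_k^f(v)\leq v+e^{-f_kv}$. For $\tau_{k-1}\leq u\leq\tau$, it follows that
\[
 \psi_k(u)\leq\tau+f_kue^{-f_ku}\leq\tau+(1+f_k\tau_{k-1})e^{-f_k\tau_{k-1}}\lesssim1/f_d.
\]
Let $X$ be the degree chain of $f$ from $d+1$, so that $\Pr(Y_k\geq0)=\Pr(X_\tau\geq k)$. Then
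\[
 f_d\Sigma\lesssim\E\Bigl[(X_\tau-d)\sqrt{\pi_d/\pi_{X_\tau}}\Bigr]
 \leq\bigl(\E(X_\tau-d)^2\bigr)^{1/2}\bigl(\E\,\pi_d/\pi_{X_\tau}\bigr)^{1/2}.
\]
The process $e^{-\lambda v}\pi_d/\pi_{X_v-1}$ is a nonnegative local martingale, so the last factor is at most $C$. By \eqref{eq:basic}, $X_\tau-d-1$ is dominated by a birth process with rates $f_{d+1}+\omega j$, $j\geq0$. At time $\tau$ that process is negative binomial, with mean and variance at most $Cf_{d+1}\tau\lesssim1$. Hence $f_d\Sigma\lesssim1$.

\emph{Case 2: $\tau>C_0$.} We first show that $f$ is nearly uniform. Put $j=d+\lceil\tau\rceil$. Since $w<1/2$, Lemma~\ref{lem:spacing} gives $\tau_{j-1}\geq\tau/2$. By \eqref{eq:threshold-bounds}, $f_j\leq g_j\leq1+e^{1-\tau/2}\leq1+1/\tau$. Thus $f_d\leq f_{d+1}\leq2$, which proves the second assertion. As $j+\delta\geq\tau$, the definition of $\F_\delta$ gives
\begin{equation}\label{eq:flat}
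 f_k\leq(1+1/\tau)\bigl(1+(k-d)^+/\tau\bigr)\qquad(k\geq1).
\end{equation}
The numbers $p_k=\pi_{k-1}-\pi_k=\lambda\pi_k/f_k$ satisfy $\sum p_k=1$, $\sum kp_k=2$ and $\sum f_kp_k=\lambda$. So \eqref{eq:flat} implies $\lambda\leq1+C/\tau$. Consequently, $a=\log(1+\lambda)/\log(1+\sigma)$ satisfies
\begin{equation}\label{eq:a}
 a\leq1,\qquad \mu a=\frac{\log(1+\lambda)}w\leq\kappa+2+\frac C\tau.
\end{equation}

Put $\Omega_k=\prod_{i=d+1}^k(1+\sigma/f_i)$. Concavity gives $1+\lambda x\leq(1+\sigma x)^a$ for $0\leq x\leq1$, and hence $\pi_d/\pi_k\leq\Omega_k^a$. For $u\geq\tau_k$ and $v\leq u$, the bound $b_k^f\geq1-R$ gives $G_k(v)\leq b_{k+1}^g(u)-1/2+e^{-2v}$. Since $f_k\geq1$ and $\E e^{-2(u-\xi)^+}\leq2e^{-u}$, \eqref{eq:growth} yields
\[
 \psi_k(u)\leq b_{k+1}^g(u)-\tfrac12+2e^{-u}\lesssim e^{\sigma u-(\sigma+1)\tau_k}.
\]
Also $\E e^{\sigma Y_k}=e^{\sigma\tau}/\Omega_{k-1}\leq Ce^{\sigma\tau}/\Omega_k$. Write $z_k=\tau-\tau_k\in[0,\tau]$. By \eqref{eq:product} and $f\leq g$, we have $\Omega_k\gtrsim e^{\mu z_k}$. The $k$th term of $\Sigma$ is therefore
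\[
 \lesssim e^{-\tau+(\mu-1)z_k}\,\Omega_k^{a/2-1}
 \lesssim e^{-\tau+(\mu a/2-1+4\mu/\tau)z_k}\,\Omega_k^{-4/\tau}
 \lesssim e^{(\kappa/2-1)\tau}\,\Omega_k^{-4/\tau},
\]
where the last step uses \eqref{eq:a}. Finally, \eqref{eq:flat} gives $\log(1+\sigma/f_{d+i})\geq1/f_{d+i}\geq\tau/(2\tau+2i)$. Thus $\Omega_{d+m}^{-4/\tau}\leq(\tau+1)^2/(\tau+m+1)^2$, and these terms sum to at most $\tau+1\lesssim1$.
\end{proof}

\subsection{The policy and its regret}

The \emph{optimistic policy} $A^\ast$ accepts the seed. At each time $s\in\{2,4,8,\ldots\}$ with $s<n$, it computes the thresholds $\widehat\tau_d$ of the profile $\widehat f^{(s)}$. This involves a finite triangular system of the form \eqref{eq:ode}. For $s\leq t<\min\{2s,n\}$, it accepts a feasible edge of vertex $t+1$ exactly when $\widehat u_t\leq\widehat\tau_{D_t}$.

\begin{theorem}[Regret of the optimistic policy]\label{thm:upper}
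For $-1<\delta\leq0$, uniformly over $f\in\F_\delta$,
\[
 \reg_n(f,A^\ast)\lesssim n^{-\delta/(2+\delta)}+\min\bigl\{n^\rho,e^{\kappa\tau_1^f}\bigr\}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:identity}, it suffices to bound $\sum_t\E\Gamma_t$ over one of the $O(\log n)$ epochs $s\leq t<\min\{2s,n\}$. For each $t$, we work on the $\hist_t$-measurable event that Lemma~\ref{lem:concentration} holds at $t$ and Lemma~\ref{lem:confidence} holds at $s$. The complements contribute $O(1/n)$. Both $u_t$ and $\widehat u_t$ are then within $\zeta x_t$ of $x_t$, where $\zeta=(\log n)^Cs^{\gamma-1}$. If $\zeta>1/\ell$, the epoch has length $\lesssim1$. Assume therefore that $\zeta\leq1/\ell$.

Write $g=g^{(s)}$. We have $\tau_d^g\leq\widehat\tau_d\leq\tau_d^f$, so a positive loss at parent degree $d$ requires
\begin{equation}\label{eq:wrong}
 \min\{u_t,\widehat u_t\}\leq\tau_d^f,\qquad\max\{u_t,\widehat u_t\}\geq\tau_d^g.
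\end{equation}
The first condition gives $x_t\leq2\tau_d^f$. Use \eqref{eq:threshold-bounds} if $f_{d+1}\geq2$, and $x_t\leq\log n$ otherwise, to obtain
\begin{equation}\label{eq:late}
 f_{d+1}x_t\leq C\log n.
\end{equation}

\emph{Rare degrees.} Since $s\pi_K<\ell^6$ and $\pi_{K-2}\leq C\pi_K$, \eqref{eq:counts} shows that $\lesssim1$ vertices have degree at least $K-1$. By \eqref{eq:late}, the probability that one of them is chosen and causes a loss is $\lesssim1/(tx_t)\leq Cn/(t(n-t))$. The sum over $t$ is $\lesssim1$.

For the remaining degrees $d\leq K-2$, we have $s\pi_d\geq\ell^6$. Hence \eqref{eq:counts} and the definition of $\pi_d$ give
\begin{equation}\label{eq:frequency}
 \Pr(D_t=d\mid\hist_t)\leq Cf_d\pi_d,\qquad\sum_{d\leq K-2}\frac1{f_d}\leq C\log n.
\end{equation}
Fix such a degree and put $\tau=\tau_d^g$, $\overline\tau=\tau_d^f$ and $\eta=\Delta_d^f(\tau)$. When a loss is possible, \eqref{eq:late} places both clocks within $y=C\zeta(\log n)/f_{d+1}$ of $x_t$. Then \eqref{eq:wrong} gives $x_t\in[\tau-y,\overline\tau+y]$. Call such a time \emph{interior} for $d$ if $x_t\in[\tau+y,\overline\tau-y]$, and a \emph{boundary} time otherwise. An interval of length $z$ contains at most $1+Csz$ of the points $x_t$ in the epoch.

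\emph{Boundary times.} There are at most $C(1+sy)$ of these. Since $f_{d+1}y\leq C$, Lemma~\ref{lem:sensitivity} and \eqref{eq:price-bounds} show that $|(\Delta_d^f)'(u)|\lesssim1$ for $u\geq(\tau-2y)^+$. Each loss is therefore $\lesssim\eta+y$. We have $f_d\eta\lesssim(s\pi_d)^{-1/2}\leq1$ and $f_dy\lesssim\zeta$. The expected contribution of degree $d$ is thus
\[
 \lesssim f_d\pi_d(\eta+y)(1+sy)\lesssim\pi_d+sf_d\pi_d(\eta^2+y^2)\lesssim\pi_d+\frac1{f_d}+\pi_ds\zeta^2.
\]
The sum over $d$ is $\lesssim1+s\zeta^2\lesssim n^{2\gamma-1}=n^{-\delta/(2+\delta)}$.

\emph{Interior times.} Here $u_t\in[\tau,\overline\tau]$. Within the epoch, $x_s-\log2\leq x_t\leq x_s$ and $\zeta x_t\leq1$. By \eqref{eq:margin}, each loss is at most $\min\{\eta,Ce^{-2x_s}\}$. Since $s=ne^{-\lambda x_s}\leq ne^{-x_s}$, the interior losses of all degrees together are at most
\begin{equation}\label{eq:early}
 Cse^{-2x_s}\leq Cne^{-3x_s}.
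\end{equation}

For a second bound, suppose that degree $d$ has an interior time. Then $x_s\leq\overline\tau+\log2$. By \eqref{eq:margin},
\begin{equation}\label{eq:window}
 \eta\geq\int_\tau^{\overline\tau}e^{-2x}\,dx.
\end{equation}
If $\tau\geq x_s-1$, we use the consequence that $[\tau,\overline\tau]\cap[0,x_s]$ has length at most $\eta e^{2x_s}$. By Lemma~\ref{lem:sensitivity} and $\kappa<2$, the contribution of degree $d$ is at most
\[
 Cf_d\pi_d\,\eta\,(1+s\eta e^{2x_s})\lesssim\pi_d+\frac{e^{\kappa x_s}}{f_d}.
\]
If $\tau<x_s-1$, then $\overline\tau\geq\tau+1-\log2$, so \eqref{eq:window} gives $\eta\geq ce^{-2\tau}$. Lemma~\ref{lem:sensitivity} now forces $sf_d^2\pi_d\lesssim e^{(\kappa+2)\tau}\leq e^{(\kappa+2)x_s}$. The contribution is at most $Csf_d\pi_de^{-2x_s}\lesssim e^{\kappa x_s}/f_d$.

By \eqref{eq:frequency}, the total interior contribution is $\lesssim e^{\kappa x_s}$. It vanishes unless $x_s\leq\tau_1^f+\log2$, so it is $\lesssim e^{\kappa\tau_1^f}$. Together with \eqref{eq:early}, it is also
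\[
 \lesssim\min\{e^{\kappa x_s},ne^{-3x_s}\}\leq n^{\kappa/(\kappa+3)}=n^\rho.\qedhere
\]
\end{proof}

Theorems~\ref{thm:lower1}, \ref{thm:lower2} and~\ref{thm:upper}, with $\F_\delta\subseteq\F_0$ for $\delta\geq0$, prove \eqref{eq:main}. For a fixed nonconstant $f\in\F_0$, the threshold $\tau_1^f$ is finite, so Theorem~\ref{thm:upper} gives polylogarithmic regret.

\section{Discussion}

Both polynomial terms in \eqref{eq:main} arise from degrees that have not yet appeared. In a nearly uniform tree, the largest degree at time $t$ is about $\log_2t$, whereas the decision at a leaf depends on degrees up to about $w^{-1}\log(n/t)$. These ranges meet at $t\approx n^{0.713}$. At that scale there are order $t$ decisions, each with margin of order $(t/n)^2$, and their product is $n^\rho$. In a tree with hubs of degree $n^\gamma$, the future behaviour of those hubs shifts the clock by order $n^{\gamma-1}$. The resulting loss is $n$ times the square of this shift.

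The powers of $\log n$ are not determined here. The confidence widths were chosen to simplify the proof, and no claim is made about performance at moderate horizons. Monotonicity of $f$ is used both for the threshold structure and for the coupling in Lemma~\ref{lem:clock}. The minimax rates for non-monotone attachment functions, and for graphs in which each new vertex brings several edges, remain open.

\begin{thebibliography}{99}
\bibitem[Acan et al.(2022)]{afp2022}
H.~Acan, A.~Frieze, and B.~Pittel. Giant descendant trees, matchings, and independent sets in age-biased attachment graphs. \emph{Journal of Applied Probability}, 59, 2022.

\bibitem[Addario-Berry and Reed(2009)]{ar2009}
L.~Addario-Berry and B.~Reed. Minima in branching random walks. \emph{Annals of Probability}, 37, 2009.

\bibitem[Audibert and Tsybakov(2007)]{at2007}
J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35, 2007.

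\bibitem[Auer et al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.

\bibitem[Banerjee et al.(2023)]{bbc2023}
S.~Banerjee, S.~Bhamidi, and I.~Carmichael. Fluctuation bounds for continuous time branching processes and evolution of growing trees with a change point. \emph{Annals of Applied Probability}, 33, 2023.

\bibitem[Bosek et al.(2026)]{bosek2026}
B.~Bosek, G.~Gutowski, P.~Putra, and A.~Zych-Pawlewicz. Tight competitive bounds for online matching on forests. arXiv:2611.12210, 2026.

\bibitem[Freedman(1975)]{freedman1975}
D.~A.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.

\bibitem[Ga\l{}\k{a}zka and Wdowicka(2026)]{gw2026}
M.~Ga\l{}\k{a}zka and H.~Wdowicka. Robust and learned online matching in growing trees. arXiv:2609.40077, 2026.

\bibitem[Gao et al.(2017)]{gao2017}
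F.~Gao, A.~van der Vaart, R.~Castro, and R.~van der Hofstad. Consistent estimation in general sublinear preferential attachment trees. \emph{Electronic Journal of Statistics}, 11, 2017.

\bibitem[Iksanov et al.(2024)]{ikm2024}
A.~Iksanov, K.~Kolesko, and M.~Meiners. Asymptotic fluctuations in supercritical Crump--Mode--Jagers processes. \emph{Annals of Probability}, 52, 2024.

\bibitem[M\'ori(2005)]{mori2005}
T.~F.~M\'ori. The maximum degree of the Barab\'asi--Albert random tree. \emph{Combinatorics, Probability and Computing}, 14, 2005.

\bibitem[Nerman(1981)]{nerman1981}
O.~Nerman. On the convergence of supercritical general (C-M-J) branching processes. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 57, 1981.

\bibitem[Rudas et al.(2007)]{rtv2007}
A.~Rudas, B.~T\'oth, and B.~Valk\'o. Random trees and general branching processes. \emph{Random Structures \& Algorithms}, 31, 2007.

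\bibitem[van de Geer(1995)]{vdg1995}
S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics}, 23, 1995.
\end{thebibliography}
\end{document}
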